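# Deterministic Approximate Nearest Neighbor Search without Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Indyk's theorem on deterministic approximate nearest neighbor search. For $n$ points in the Hamming cube $\{0,1\}^d$ and $0<\epsilon\le1$, we obtain approximation factor $3+\epsilon$ and query time $\mathrm{poly}(d,\log n,1/\epsilon)$. The space and the deterministic construction time are $\mathrm{poly}(d,1/\epsilon)\,n^{O(1/\epsilon^3)}$; the original exponent was $O(1/\epsilon^6)$. One array of parities replaces the three stages of the original dimensionality reduction, and the only outside fact used is the Chernoff bound. The same array gives Indyk's Las Vegas $(1+\epsilon)$-approximation.

A second, independent argument achieves the factor $1+\epsilon$ deterministically, with exponent $O(1/\epsilon^4)$. It applies to the Hamming cube and to Euclidean points with $B$-bit integer coordinates, at a cost polynomial in $B$. This answers the first open problem of Indyk's paper.

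## 1 Introduction

In approximate nearest neighbor search we preprocess a set $P$ of $n$ points so that, given a query $q$, we can quickly find a point of $P$ almost as close to $q$ as the closest one. Indyk and Motwani [11] and Kushilevitz, Ostrovsky and Rabani [14] showed that polynomial space and query time $\mathrm{poly}(d,\log n)$ suffice in dimension $d$. Their constructions are randomized and may err.

Indyk [10, Theorem 1] removed the randomness for the Hamming metric, with approximation factor $3+\epsilon$ and space $\mathrm{poly}(d,1/\epsilon)\,n^{O(1/\epsilon^6)}$. His proof hashes the coordinates into symbols of a large alphabet and returns to bits through an explicit error-correcting code. It then cuts the result into short blocks by a derandomized random partition.

The survey [5] presents the same argument using expanders and codes, and describes it as the only known deterministic structure with polynomial size and constant approximation. The recent structure of [13], which has smaller space and a non-constant factor, also relies on Indyk's reduction. Related work gives Las Vegas structures [1] and deterministic algorithms for the offline problem [3].

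**Our results.** Let $0<\epsilon\le 1$. In the Hamming cube we obtain query time $\mathrm{poly}(d,\log n,1/\epsilon)$ for each of the following:

- A deterministic $(3+\epsilon)$-approximation with space and construction time $\mathrm{poly}(d,1/\epsilon)\,n^{O(1/\epsilon^3)}$ (Theorem 1). This is Indyk's theorem with a smaller exponent.
- A Las Vegas $(1+\epsilon)$-approximation with the same bounds, where the query time is an expectation for each fixed query (Corollary 1).
- A deterministic $(1+\epsilon)$-approximation with space and construction time $\mathrm{poly}(d)\,n^{O(1/\epsilon^4)}$ (Theorem 2). It also handles Euclidean points with $B$-bit integer coordinates, with all bounds multiplied by $\mathrm{poly}(B)$.

The simplified proof is in Section 3. Section 4 is needed only for the third result, which was asked for in [10] and of which we know no earlier proof. We do not treat the furthest neighbor and closest pair results of [10].

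**Our techniques.** For Theorem 1 we hash the coordinates into $k$ buckets, record the parity of each bucket, and repeat this $T$ times independently. This gives a $T\times k$ array of bits, and each *column* serves as an address in a table. Every row partitions the coordinates, so a close pair always stays close in some column. The rows are independent, so the distance of a far pair in a given column is binomial. Thus no large alphabet, code or partitioning stage is needed.

The ingredients have earlier sources. The outer argument is Indyk's: the pigeonhole principle over short sketches, conditional expectations over pairs of data points, the triangle inequality, and the Las Vegas check. Tables addressed by random parities come from [14]. The closest sketch is that of Ahle [1], who takes parities of random buckets and then partitions them into blocks of length about $\epsilon^{-3}\log n$, in a randomized structure. The layout of our array is that of CountSketch [6]. Our contribution here is to notice that its columns do all the work of the reduction at once, in a form that is immediate to derandomize.

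For Theorem 2 we replace the query by one of polynomially many substitutes whose nearest neighbors are stored. The substitute nearly preserves inner products with the normalized differences of data points, a requirement borrowed from terminal embeddings [15, 7]. We compute it with four standard tools: sign-flipped Hadamard bases [2], vector balancing by conditional expectations [4], an energy argument as in weak regularity [9], and the greedy form of Maurey's sparsification [17, 12].

## 2 Preliminaries

**Notation.** Let $[k]=\{1,\dots,k\}$. For bit vectors, $|x|$ is the number of ones and $\oplus$ is addition modulo 2, so the Hamming distance is $|x\oplus y|$. For real vectors, $\|x\|$ is the Euclidean norm and $x\circ y$ is the coordinatewise product.

We assume $n\ge2$ and $0<\epsilon\le1$; for larger $\epsilon$, use the structure for $\epsilon=1$. We work on a RAM whose words can address the memory. Arithmetic on rationals is exact, and its cost depends polynomially on their bit length.

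**Definition 1 ($c$-NNS).** *A data structure for a set $P$ solves $c$-NNS if, for every query $q$, it returns a point of $P$ within distance $cr$ of $q$. Here $r$ is the distance from $q$ to a nearest point $p^*\in P$.*

We keep the symbols $q,p^*,r$ throughout. A structure is *deterministic* if neither its construction nor its query algorithm uses randomness.

**Fact 1 (Chernoff bound [16]).** *If $X$ is binomial with mean $\mu$ and $0<\gamma<1$, then $\Pr[X\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}$.*

## 3 A deterministic $(3+\epsilon)$-approximation

Put $\ell=\lceil 3+6/\epsilon\rceil$ and $T=8\ell^3\lceil\log_2 n\rceil$. We may assume $n>2\ell d$, since otherwise a scan of $P$ is fast enough. We may also assume $r\ge1$, since binary search in a sorted copy of $P$ detects whether $q\in P$.

For each *scale* $s\in[2d]$ we set $k=\ell s<n$ and do the following:

1. Define $k$ random sketches of $T$ bits each.
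2. Fix the random choices so that far pairs of data points are far in every sketch.
3. Tabulate an answer for every value of every sketch.

**Sketching.** Given functions $h_1,\dots,h_T:[d]\to[k]$, define $f_1,\dots,f_k:\{0,1\}^d\to\{0,1\}^T$ by
$$f_j(x)_t=\bigoplus_{i\,:\,h_t(i)=j}x_i .$$
These maps are linear: $f_j(x\oplus y)=f_j(x)\oplus f_j(y)$. Each coordinate enters exactly $T$ of the $kT$ parities, so $\sum_j|f_j(z)|\le T|z|$. Hence, for every choice of the $h_t$ and every $z$,
$$\min_j |f_j(z)|\le \frac{|z|}{s}\cdot\frac{T}{\ell}. \tag{1}$$

Call $z$ *long* if $|z|>(1+\epsilon/2)s$. Say that $f_j$ *collapses* $z$ if $|f_j(z)|\le T/\ell$. We claim that, if all values $h_t(i)$ are independent and uniform, then for each long $z$ and each $j$,
$$\Pr[f_j\text{ collapses }z]\le n^{-4}. \tag{2}$$
Let $w=|z|$. The choice of $\ell$ gives $k/w\le\ell-3$. The bits of $f_j(z)$ are independent, and each equals one with probability
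$$\frac{1-(1-2/k)^w}{2}\ \ge\ \frac12\Big(1-\frac1{1+2w/k}\Big)=\frac1{k/w+2}\ \ge\ \frac1{\ell-1}.$$
Fact 1 with $\gamma=1/\ell$ and $\mu\ge T/(\ell-1)$ bounds the probability in (2) by $e^{-T/(2\ell^3)}\le n^{-4}$.

**Fixing the choices.** Let $X$ count the triples $(p,p',j)\in P\times P\times[k]$ for which $p\oplus p'$ is long and $f_j$ collapses it. By (2), $\mathbb E X\le n^2k\cdot n^{-4}<1$. Fix the $dT$ values $h_t(i)$ one at a time, each time minimizing the conditional expectation of $X$. This expectation never increases, so we finish with $X=0$.

The conditional expectations can be computed exactly in polynomial time. Fix $z$ and $j$. Among the positions where $z$ is one, suppose that $h_t$ has sent $b_t$ to $j$ and is still unset on $u_t$. The bits of $f_j(z)$ remain independent, and bit $t$ equals one with probability
$$\pi_t=\tfrac12\big(1-(-1)^{b_t}(1-2/k)^{u_t}\big).$$
The probability of collapse is therefore the sum of the coefficients of degree at most $T/\ell$ in the polynomial $\prod_t(1-\pi_t+\pi_t\xi)$.

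**Searching.** For each scale, each $j\in[k]$ and each $u\in\{0,1\}^T$, store a point $p\in P$ minimizing $|u\oplus f_j(p)|$. Given $q$, read the entry at $u=f_j(q)$ in every table. Among these candidates, return the one closest to $q$.

To check correctness, consider the scale $s=2r$. By (1), some $j$ has $|f_j(q\oplus p^*)|\le T/(2\ell)$. The candidate $p$ from that table then also has $|f_j(q\oplus p)|\le T/(2\ell)$. By the triangle inequality, $f_j$ collapses $p\oplus p^*$. Since $X=0$, this vector is not long, and so
$$|q\oplus p|\le r+(1+\epsilon/2)\,2r=(3+\epsilon)r .$$

There are at most $4\ell d^2$ tables, each with $2^T=n^{O(1/\epsilon^3)}$ entries. Each entry is filled by one scan of $P$, and a query reads one entry per table. This proves the theorem.

**Theorem 1.** *For $0<\epsilon\le1$ and any $n$ points in the Hamming cube $\{0,1\}^d$, there is a deterministic structure for $(3+\epsilon)$-NNS with query time $\mathrm{poly}(d,\log n,1/\epsilon)$. Its space and construction time are $\mathrm{poly}(d,1/\epsilon)\,n^{O(1/\epsilon^3)}$.*

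**The Las Vegas version.** Build the same tables, but leave the $h_t$ random. During a query, check for each table whether its candidate $p$ has $q\oplus p$ both long and collapsed, with respect to that table's scale and sketch. If this happens for any table, answer by scanning $P$.

For a fixed $q$, there are at most $n^3$ choices of a point and a table. By (2), the scan has probability at most $1/n$, so it adds only $O(d)$ expected time.

If no scan occurs, consider the scale $s=r$. By (1), some $f_j$ collapses $q\oplus p^*$. It therefore collapses $q\oplus p$ for its own candidate $p$. The check ensures that $q\oplus p$ is not long, so $|q\oplus p|\le(1+\epsilon/2)r$.

**Corollary 1.** *In the setting of Theorem 1, there is a randomized structure for $(1+\epsilon)$-NNS that never errs and has the same space and construction time. Each fixed query takes expected time $\mathrm{poly}(d,\log n,1/\epsilon)$.*

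## 4 A deterministic $(1+\epsilon)$-approximation

In this section distances are Euclidean, and the data points and queries have $B$-bit integer coordinates. Pad with zeros so that $d$ is a power of two. For a nonzero integer vector $z$, let $\rho(z)$ be the least power of two that is at least $\|z\|$. Thus $\|z\|\le\rho(z)<2\|z\|$. We choose new parameters
$$\delta=1/\lceil128/\epsilon\rceil,\qquad m=(28/\delta)^2,\qquad T=\lceil\log_2(d\,n^{2m})\rceil ,$$
and define
$$V=\{0\}\cup\Big\{\frac{p-p'}{\rho(p-p')}: p,p'\in P,\ p\ne p'\Big\},\qquad Y=\{\delta(v_1+\dots+v_m):v_i\in V\}.$$
The set $V$ is symmetric and lies in the unit ball. Also $|V|\le n^2$ and $d|Y|\le e^T$.

The main task is *rounding*. Given a rational $x$ with $\|x\|\le1$, we want to find quickly $y_1,\dots,y_m\in Y$ whose average $\tilde x$ satisfies
$$|\langle x-\tilde x,v\rangle|\le2\delta\quad\text{for all }v\in V. \tag{3}$$
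We proceed in three steps:

1. During preprocessing, construct polynomially many vectors, called *atoms*, and store for each a *proxy* in $Y$.
2. At query time, write $x$ as a convex combination of atoms.
3. Replace the atoms by their proxies, and shorten the combination to $m$ terms.

We use the following standard balancing fact. Its proof is included in a form that needs only rational arithmetic.

**Fact 2.** *Given a positive integer $K$ and at most $e^K$ rational vectors $w\in\mathbb R^N$, one can find $\sigma\in\{\pm1\}^N$ with $|\langle\sigma,w\rangle|\le\sqrt{eK}\,\|w\|$ for all of them. The algorithm is deterministic and takes time polynomial in $K$ and the input size.*

*Proof.* Discard zero vectors and take $\sigma$ uniformly random. In the expansion of $\mathbb E\langle\sigma,w\rangle^{2K}$, no term decreases if the signs are replaced by standard Gaussians. Hence this moment is at most $(2K-1)!!\,\|w\|^{2K}\le K^K\|w\|^{2K}$. It follows that $\Phi=\sum_w\langle\sigma,w\rangle^{2K}/\|w\|^{2K}$ has expectation at most $(eK)^K$.

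Fix the signs one at a time without increasing the conditional expectation of $\Phi$. The required moments, of orders up to $2K$, are computed by adding one independent summand at a time and using the binomial theorem. At the end every term of $\Phi$ is at most $(eK)^K$. ∎

**Atoms.** Let $g_1,\dots,g_d\in\{\pm1\}^d$ be the pairwise orthogonal rows of the Walsh–Hadamard matrix. Let $U=\{u\in\mathbb Z^T:\|u\|\le2\sqrt T\}$. This set can be enumerated coordinate by coordinate, and
$$|U|\le\sum_{u\in\mathbb Z^T}e^{2T-\|u\|^2/2}=e^{2T}\Big(\sum_{i\in\mathbb Z}e^{-i^2/2}\Big)^T\le e^{3T}.$$
For sign vectors $\sigma_1,\dots,\sigma_T\in\{\pm1\}^d$, define linear maps
$$a_j(u)=\frac1T\sum_{t=1}^T u_t\,(\sigma_t\circ g_j).$$
The atoms are the vectors $a_j(u)$ with $j\in[d]$ and $u\in U$.

For $y\in Y$, the quantity $\langle a_j(u),y\rangle$ is a linear form in the $dT$ signs. Its coefficients are $u_tg_{j,i}y_i/T$, so its coefficient vector has norm $\|u\|\|y\|/T\le2\|y\|/\sqrt T$. There are at most $d|U||Y|\le e^{4T}$ such forms. Since $4\sqrt e<7$, Fact 2 with $K=4T$ provides signs for which
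$$\langle a,y\rangle\le7\|y\|\quad\text{for every atom $a$ and every }y\in Y. \tag{4}$$

**Proxies.** Fix an atom $a$ and start with $y=0$. While some $v\in V$ has $\langle a-y,v\rangle>\delta$, replace $y$ by $y+\delta v$. Each step increases
$$F(y)=2\langle a,y\rangle-\|y\|^2$$
by $2\delta\langle a-y,v\rangle-\delta^2\|v\|^2>\delta^2$.

During the first $m$ steps $y$ stays in $Y$, because $0\in V$. On $Y$, inequality (4) gives $F(y)\le14\|y\|-\|y\|^2\le49$. As $m\delta^2>49$, the process stops in fewer than $m$ steps. Its final vector is the proxy $y(a)$. From $F(y(a))\ge0$ and the symmetry of $V$ we get
$$\|y(a)\|\le14,\qquad |\langle a-y(a),v\rangle|\le\delta\quad\text{for all }v\in V. \tag{5}$$
We store each proxy as a list of $m$ elements of $V$, in a sorted table with keys $(j,u)$.

**Splitting into atoms.** Given $x$, compute $c_j\in\mathbb R^T$ by $c_{j,t}=\langle x,\sigma_t\circ g_j\rangle$. For each $t$, the vectors $(\sigma_t\circ g_j)/\sqrt d$, $j\in[d]$, form an orthonormal basis. Expanding $x$ in these bases and averaging over $t$ gives
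$$x=\frac1d\sum_j a_j(c_j),\qquad \frac1d\sum_j\|c_j\|^2=T\|x\|^2\le T .$$
Put $\alpha_j=(1+\|c_j\|^2/T)/2$. Then
$$x=\sum_j\frac{\alpha_j}{d}\,a_j(c_j/\alpha_j),\qquad \sum_j\frac{\alpha_j}{d}\le1,\qquad \|c_j/\alpha_j\|\le\sqrt T .$$

Every $c$ with $\|c\|\le\sqrt T$ is a convex combination of at most $T+1$ points of $U$. Indeed, for $\theta$ uniform in $[0,1)$, the vector $(\lfloor c_t+\theta\rfloor)_{t\in[T]}$ has mean $c$ and lies within $\sqrt T$ of $c$. It takes at most $T+1$ values, which we find, with their probabilities, by sorting the fractional parts of the $c_t$.

Apply this to each $c_j/\alpha_j$ and give any remaining weight to the zero atom. We obtain an explicit convex combination $x=\sum_a\lambda_a a$ of at most $d(T+1)+1$ atoms.

**Shortening.** Look up the proxies of these atoms and let $b=\sum_a\lambda_a y(a)$. By (5), $\|b\|\le14$ and $|\langle x-b,v\rangle|\le\delta$ for all $v\in V$.

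Set $e_0=0$. For $i=1,\dots,m$, choose among these proxies one, $y_i$, with $\langle e_{i-1},y_i-b\rangle\le0$, and put $e_i=e_{i-1}+y_i-b$. Such a proxy exists because the $\lambda$-weighted average of these inner products is zero. Each step gives $\|e_i\|^2\le\|e_{i-1}\|^2+28^2$. Hence $\tilde x=\frac1m\sum_i y_i$ satisfies
$$\|\tilde x-b\|=\|e_m\|/m\le28/\sqrt m=\delta ,$$
and (3) follows.

**Searching.** A vector $\tilde x$ is described by a list of $m^2$ elements of $V$. For every such list, every $p_0\in P$ and each of the $O(B+\log d)$ possible values $\rho$ of $\rho(q-p_0)$, store an exact nearest neighbor of $p_0+\rho\tilde x$.

Given $q$, start from any $p_0\in P$. If $p_0=q$, return it. Otherwise let $\rho=\rho(q-p_0)$, round $x=(q-p_0)/\rho$ to $\tilde x$, and read the stored neighbor $p_1$ of $\tilde q=p_0+\rho\tilde x$. If $\|q-p_1\|\le\frac12\|q-p_0\|$, repeat with $p_1$ in place of $p_0$. Otherwise return $p_1$. Nonzero distances are at least one, so there are $O(B+\log d)$ rounds.

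Suppose that the last round returns $p_1\ne p^*$. Using first $\|\tilde q-p_1\|\le\|\tilde q-p^*\|$ and then (3), we get
$$
\begin{aligned}
\|q-p_1\|^2-r^2&\le 2\langle q-\tilde q,\ p^*-p_1\rangle\\
&\le 4\delta\,\rho(q-p_0)\,\rho(p^*-p_1)\\
&\le16\delta\,\|q-p_0\|\,\big(\|q-p_1\|+r\big).
\end{aligned}
$$
Divide by $\|q-p_1\|+r$. In the last round $\|q-p_0\|<2\|q-p_1\|$, so $\|q-p_1\|-r\le32\delta\|q-p_1\|$. Therefore
$$\|q-p_1\|^2\le\frac{r^2}{(1-\epsilon/4)^2}\le(1+\epsilon)r^2 .$$
This bounds the Euclidean approximation factor. It also bounds the Hamming factor, because Hamming distance on $\{0,1\}^d$ is squared Euclidean distance.

Choosing the signs and computing the proxies takes time $\mathrm{poly}(d,B)\,n^{O(m)}$. The last table has $O(B+\log d)\,n^{2m^2+1}$ entries, each filled by one scan of $P$. A query performs $\mathrm{poly}(d,B,T)$ operations on rationals of $\mathrm{poly}(d,B,T)$ bits. Since $m=O(1/\epsilon^2)$, we have proved the following.

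**Theorem 2.** *Let $0<\epsilon\le1$, and let the $n$ data points and the queries lie in $\mathbb Z^d$ and have $B$-bit coordinates. There is a deterministic structure for Euclidean $(1+\epsilon)$-NNS with query time $\mathrm{poly}(d,B,\log n,1/\epsilon)$. Its space and construction time are $\mathrm{poly}(d,B)\,n^{O(1/\epsilon^4)}$. The same bounds, with $B=1$, hold for $(1+\epsilon)$-NNS in the Hamming cube.*

## 5 Open problems

- Can the exponent in Theorem 2 be reduced to $O(1/\epsilon^2)$, matching the randomized Hamming structure of [14]?
- Is there a deterministic structure with constant approximation factor, query time $\mathrm{poly}(d,\log n)$ and construction time subquadratic in $n$?
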